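# The limit distribution of the MLE of the incubation time distribution for arbitrary incubation and exposure times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonparametric maximum likelihood estimator (MLE) of the incubation time distribution when exposure and onset of symptoms are recorded in days. Groeneboom proved its asymptotic normality for a bounded incubation time, under positivity, exposure and nonsingularity conditions. We remove all these conditions. For every incubation time distribution and every exposure time distribution, the MLE converges at rate $\sqrt n$ to a limit process in the supremum norm. We determine exactly when this limit is Gaussian. In that case the MLE is efficient and the bootstrap gives simultaneous confidence bands. The proof also yields a sub-Gaussian bound, uniform in the incubation time distribution, which needs no exact observations. No estimator satisfies such a bound if onset is only known to within two days.

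*AMS subject classifications:* 62G05, 62G20, 62N01.

*Keywords:* incubation time, interval censoring, deconvolution, Fisher information, efficiency, confidence bands.

## 1. Introduction

The moment at which a person catches an infectious disease is seldom known. A case report gives a period of exposure and the day on which symptoms began, and the incubation time distribution has to be recovered from these by deconvolution.

We use the model of Groeneboom [6]. The exposure period is $[0,E]$, where $E$ has distribution function $F_E$ on $\mathbb N=\{1,2,\dots\}$. Given $E$, the infection time $I$ is uniform on $[0,E]$. The incubation time $U\ge0$ is independent of $(E,I)$ and has distribution function $F_0$. One observes $n$ independent copies of
$$(E,S),\qquad S=\lceil I+U\rceil .$$
The parameters to be estimated are the daily averages
$$\bar F_0(i)=\int_{i-1}^iF_0(u)\,du .$$
The function $\bar F_0$ is the distribution function of $X=\lceil U+I-\lfloor I\rfloor\rceil$, whose point masses we denote by $p_0(i)$. Almost surely $S=X+\lfloor I\rfloor$, and $X$ is independent of $(E,\lfloor I\rfloor)$.

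Let $\mathcal F$ be the set of distribution functions of probability measures on $\mathbb N$. Every element of $\mathcal F$ can occur as $\bar F_0$, since $X=U+1$ for integer valued $U$. The MLE $\hat F_n$ is any maximizer over $\mathcal F$ of
$$\ell(F)=\sum_{i=1}^n\log\{F(S_i)-F(S_i-E_i)\}.\tag{1.1}$$

Theorem 1 of [6] shows that $\sqrt n(\hat F_n-\bar F_0)$ is asymptotically normal under the following conditions.

* (A) $F_0$ is absolutely continuous, with support in a bounded interval $[0,M_1]$.
* (B) $p_0(i)>0$ for $i=1,\dots,M_1+1$.
* (C) The support of $E$ is $\{1,\dots,M_2\}$, where $M_2>M_1/2$.
* (D) The Fisher information matrix is nonsingular.

Condition (A) excludes the untruncated Weibull, gamma and log-normal distributions. Condition (C) asks for long exposures and also for exposures of one day, for which $X$ is observed exactly. We obtain the limit distribution with none of (A) to (D), and put no tail or moment condition in their place.

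The main difficulty is the removal of (A). Under (A) and (B), the MLE eventually solves finitely many smooth score equations. For unbounded support there is, at every sample size, a region with few observations, where the monotonicity constraints are active and the likelihood has no useful quadratic expansion. Each term of (1.1) involves two values of $F$, so this region is coupled to all other days.

For the continuous version of the model, considered in [4], a cube root $n$ limit was derived in [5], again for bounded support. Its relation to interval censoring is discussed in [7]. For current status data with countably many inspection times, pointwise asymptotic normality is proved in [14] and, with competing risks, in [10]. There each observation involves only one time point, so the coupling just described does not occur. Huang [8] proved a Gaussian process limit and consistency of the bootstrap for partly interval censored data, where some of the observations are exact. Nonnormal limits on the boundary of a finite dimensional parameter set are classical, see [12]. To our knowledge, no limit theorem was available for the maximizer of (1.1) when the support is unbounded.

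### 1.1. Outline of the paper

Section 2 contains the limit theorem, the finite sample bound and a lower bound for the doubly interval censored model. In Section 3 we give the main tool, an exact linear representation of the error of the MLE by a function of bounded variation. Section 4 treats confidence bands. The proofs are in the appendix.

## 2. The nonparametric model

Let $\mathcal E$ be the support of $E$, and put
$$e_0=\min\mathcal E,\qquad w_e=P(E=e)/e,\qquad \bar w=\sum_ew_e=\mathbb E(1/E).$$
A *cell* is an interval $J=(s-e,s]$ with $e\in\mathcal E$ and $s\in\mathbb N$. It has length $|J|=e$ and weight $w(J)=w_e$. We identify the $i$th observation with the cell $J_i=(S_i-E_i,S_i]$. Note that
$$\sum_{J\ni x}w(J)=1,\qquad x\in\mathbb N.\tag{2.1}$$
Functions on $\mathbb N$ are extended by zero to the nonpositive integers, and we write
$$\Delta f(J)=f(s)-f(s-e),\qquad \nabla f(x)=f(x)-f(x-1).$$
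Under $F\in\mathcal F$ the observed cell has distribution $Q_F(J)=w(J)\Delta F(J)$. Let $Q_0=Q_{\bar F_0}$, let $\mathcal J_0$ be the support of $Q_0$, and let $\mathbb Q_n$ be the empirical distribution of the cells. We write $Qf=\int f\,dQ$. The space of functions on $\mathbb N$ tending to zero is denoted by $c_0$, and $\|\cdot\|$ is its supremum norm.

A *gap* is a maximal run of consecutive integers in $\mathbb Z$ on which $p_0=0$. We call it *hidden* if it has fewer than $e_0$ points. This divides $\mathbb N$ into three sets:

* $\mathcal S$, the points with $p_0(x)>0$;
* $\mathcal H$, the points in hidden gaps;
* $\mathcal V$, the remaining points, which are exactly the positive integers lying in a cell of probability zero.

For $x\in\mathbb N$ and $J\in\mathcal J_0$, let $b_x(J)=1_J(x)/\Delta\bar F_0(J)$. Each $b_x$ is bounded, because a cell in $\mathcal J_0$ that contains $x$ also contains the nearest point of $\mathcal S$ on one of the two sides of $x$. Let $(\xi(x))_{x\in\mathbb N}$ be a centered Gaussian sequence with covariances $\operatorname{cov}_{Q_0}(b_x,b_y)$, and define the information operator by
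$$\mathcal Iz(x)=\sum_{J\in\mathcal J_0}w(J)\,b_x(J)\,\Delta z(J),\qquad z\in c_0 .$$
The limit process is the solution of the system
$$\begin{aligned}
\mathcal Iz(x)&=\xi(x),&&x\in\mathcal S,\\
\nabla z(x)&=0,&&x\in\mathcal V,\\
\min\{\nabla z(x),\ \mathcal Iz(x)-\xi(x)\}&=0,&&x\in\mathcal H.
\end{aligned}\tag{2.2}$$

To describe the Gaussian case, let $\mathcal D$ be the space of finitely supported functions $\varphi$ with $\nabla\varphi=0$ outside $\mathcal S$. For $\varphi\in\mathcal D$, the submodel $u\mapsto\bar F_0+u\varphi$ has score $\dot\ell_\varphi=\Delta\varphi/\Delta\bar F_0$. Put
$$\psi_t\bigl((s-e,s]\bigr)=\bar w^{-1}\,1_{\{s\equiv t \bmod e\}}\bigl\{1_{\{s\le t\}}-\bar F_0(t)\bigr\}.$$
Telescoping sums give
$$Q_0(\psi_t\dot\ell_\varphi)=\varphi(t),\qquad Q_0\psi_t^2=\bar F_0(t)\{1-\bar F_0(t)\}/\bar w.\tag{2.3}$$
Let $\tilde\psi_t$ be the projection of $\psi_t$ on the closure of $\{\dot\ell_\varphi:\varphi\in\mathcal D\}$ in $L_2(Q_0)$. By (2.3), it is the efficient influence function for $\bar F_0(t)$ relative to these submodels, see [13, Section 25.3].

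**Theorem 1.** *Let $F_0$ be any distribution function on $[0,\infty)$ and $F_E$ any distribution function on $\mathbb N$. Then:*

*(i) Almost surely, (2.2) has exactly one solution $Z\in c_0$, and*
$$\sqrt n\,(\hat F_n-\bar F_0)\xrightarrow{d}Z\qquad\text{in }c_0.$$

*(ii) If there is no hidden gap, then $Z$ is centered Gaussian with $\mathbb EZ(s)Z(t)=Q_0(\tilde\psi_s\tilde\psi_t)$, and the MLE is efficient:*
$$\sqrt n\,\{\hat F_n(t)-\bar F_0(t)\}=n^{-1/2}\sum_{i=1}^n\tilde\psi_t(J_i)+o_p(1),\qquad t\in\mathbb N.\tag{2.4}$$
*Moreover, $\operatorname{var}Z(t)\le\bar F_0(t)\{1-\bar F_0(t)\}/\mathbb E(1/E)$.*

*(iii) If there is a hidden gap, then $Z$ is not a Gaussian process.*

**Remark 1.** If $P(E=1)>0$, there is no hidden gap, whatever $F_0$ is. If the support of $F_0$ is an interval, there is none, whatever $F_E$ is. This follows because $p_0(i)>0$ if and only if $P(i-2<U<i)>0$. So part (ii) covers all Weibull, gamma and log-normal distributions with arbitrary exposure times.

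**Remark 2.** Suppose $\mathcal S=\{1,\dots,m\}$. The functions with $\nabla\varphi_i=1_{\{i\}}-1_{\{m\}}$, $i<m$, form a basis of $\mathcal D$. The Gram matrix of their scores is the Fisher information matrix $\boldsymbol\Sigma$ of [6]. It is always nonsingular, since $\dot\ell_\varphi=0$ implies $\varphi=0$ by (2.3). The covariance in (ii) is then $\mathbf A\boldsymbol\Sigma^{-1}\mathbf A^T$, where $\mathbf A_{ti}=\varphi_i(t)=1_{\{i\le t\}}$ for $t<m$. Thus Theorem 1 contains Theorem 1 of [6].

**Remark 3.** For a simple case of (iii), take $E=2$ and $p_0(1)=p_0(3)=1/2$. The observations with odd $S$ give a sample proportion estimating $\bar F_0(1)$, and those with even $S$ give one estimating $\bar F_0(2)$. The MLE pools these if they are in the wrong order. Hence $Z(1)=\min\{N_1,(N_1+N_2)/2\}$, with independent $N(0,1/2)$ variables $N_1,N_2$.

The rate in Theorem 1 is uniform in $F_0$, also when $P(E=1)=0$.

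**Theorem 2.** *For every $F_E$ there is a constant $c>0$ such that, for all $F_0$, all $n$ and all $u>0$,*
$$P\bigl(\sqrt n\,\|\hat F_n-\bar F_0\|>u\bigr)\le2\exp(-cu^2).$$

In particular, the MLE is always strongly consistent, and all moments converge in Theorem 1.

The doubly interval censored model of [6] allows the onset of symptoms to be known only up to a longer interval $(S_L,S_R]$. Theorem 2 has no counterpart there, even for intervals of two days.

**Theorem 3.** *Let $E=2$, $S_R=S+B$ and $S_L=S_R-2$, where $B$ is an independent Bernoulli$(1/2)$ variable. For every estimator $\tilde F_n$ based on $n$ copies of $(S_L,S_R)$,*
$$\sup_{F_0}P\bigl(\|\tilde F_n-\bar F_0\|\ge n^{-1/4}/40\bigr)\ge1/4 .$$

## 3. Representation of the nonparametric maximum likelihood estimator

The results of this section are deterministic. Let $Q$ be a probability measure on finitely many cells. We call $F\in\mathcal F$ an MLE for $Q$ if it maximizes $Q\log\Delta F$. We need the necessity part of the Fenchel conditions in [6, Lemma 2].

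**Lemma 1.** *An MLE for $Q$ exists. Let $F$ be one, and put $j(J)=Q(J)/\Delta F(J)$ if $Q(J)>0$, and $j(J)=0$ otherwise. Then*
$$\sigma(x)=1-\sum_{J\ni x}j(J)\ge0,\qquad x\in\mathbb N,\tag{3.1}$$
*with equality if $\nabla F(x)>0$. In particular, $F$ has finitely many jumps.*

To deal with unbounded exposure times, we cut long cells into short ones. From each residue class modulo $e_0$ that meets $\mathcal E$, take the smallest element of $\mathcal E$. These elements form a finite set $\mathcal E_0$, and we put
$$\Lambda=\max_{e\in\mathcal E_0}1/w_e.$$
Then $\Lambda\ge\max\mathcal E_0$ and $\Lambda\ge1/\bar w\ge1$. A cell is *short* if its length belongs to $\mathcal E_0$.

Every $e\in\mathcal E$ equals $ke_0+e'$ with $k\ge0$ and $e'\in\mathcal E_0$. We cut a cell of length $e$ into $k$ intervals of length $e_0$ followed by one of length $e'$, and discard those contained in $(-\infty,0]$. The remaining intervals are short cells, which we call its *pieces*. For a function $\theta$ on the cells, define
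$$V_\theta(x)=\max_{e,e'\in\mathcal E_0}\bigl|\theta((x,x+e])-\theta((x-e',x])\bigr|,\qquad x\in\mathbb N.$$

**Lemma 2 (Exact linear representation).** *Let $F$ be an MLE for $Q$, let $G\in\mathcal F$ and let $t\in\mathbb N$. There is a function $\theta$ on the cells such that*
$$F(t)-G(t)=(Q-Q_G)\theta,\tag{3.2}$$
*with the following properties.*

*(a) $|\theta|\le\Lambda$ and $\sum_{x\ge1}V_\theta(x)\le5\Lambda^2$.*

*(b) If $J$ has pieces $K_1,\dots,K_l$, then $\theta(J)=\sum_i\lambda_i\theta(K_i)$, for weights $\lambda_i\ge0$ with sum one that satisfy $\lambda_i\Delta F(J)=\Delta F(K_i)$.*

*(c) $Q_F\theta^2\le\Lambda\{1-F(t)\}$.*

Writing an estimation error as an integral in the observation space is the method of smooth functional theory, see [2] and [5, Section 5]. Equation (6.3) below is a discrete form of the integral equation used there, with extra terms that absorb the active constraints. It describes the potential in an electrical network, and the bound on $|\theta|$ comes from the familiar fact that no edge carries more than the total current, see [1]. The essential point is the variation bound in (a), which depends neither on the number of masses nor on their sizes. We prove it with a functional that sums over pairs, an idea modeled on Glimm's interaction potential for conservation laws [3].

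## 4. Confidence bands

Pointwise bootstrap intervals were proposed in [6]. The next result justifies them without a bound on the incubation time, and gives a band for all days at once. Let $\hat F_n^*$ be the MLE for a sample of size $n$, drawn with replacement from the pairs $(E_i,S_i)$.

**Theorem 4.** *Suppose there is no hidden gap. Then, given the data, $\sqrt n(\hat F_n^*-\hat F_n)$ converges in distribution to $Z$ in $c_0$, in probability. If $\mathcal S$ has at least two points, $\alpha\in(0,1)$, and $q_n^*$ is the conditional $(1-\alpha)$-quantile of $\|\hat F_n^*-\hat F_n\|$, then*
$$P\bigl(|\hat F_n(t)-\bar F_0(t)|\le q_n^*\ \text{ for all }t\in\mathbb N\bigr)\longrightarrow1-\alpha .$$

By Lemma 1, the MLE has no mass beyond $\max_iS_i$. The band can therefore be computed by running the support reduction algorithm described in [6] on the grid $\{1,\dots,\max_iS_i\}$.

## 5. Conclusion

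For data recorded in days, the $\sqrt n$ behavior of the MLE does not depend on the number of parameters being finite. The MLE has a limit process for all incubation and exposure time distributions. This process is Gaussian unless the support of $\bar F_0$ has a gap shorter than the shortest exposure.

The constant in Theorem 2 depends on $F_E$, and we have not tried to optimize it. For longer onset intervals, Theorem 3 rules out a uniform $\sqrt n$ rate. We have not determined the limit behavior of the MLE in that model for a fixed $F_0$ with unbounded support.

## 6. Appendix. Proofs

**Proof of Lemma 1.** Let $s^*$ be the largest right endpoint of a cell charged by $Q$. Moving all mass beyond $s^*$ to $s^*$ does not decrease the likelihood, so a maximizer exists by compactness. The derivative of $Q\log\Delta F$ toward the point mass at $x$ is $-\sigma(x)$, which gives (3.1). Since $\sum_x\sigma(x)\nabla F(x)=1-\sum_JQ(J)=0$, equality holds at the jumps of $F$. Finally, $\sigma(x)=1$ for $x>s^*$. ∎

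**Proof of Lemma 2.**

*Step 1: a linear equation.* Let $N>\max(t,s^*)$ and $\varepsilon=1/(16N\Lambda)$. Let $H$ be the uniform distribution function on $\{1,\dots,N\}$, and let $G^N$ be $G$ with its mass beyond $N$ moved to $N$. Define
$$F_\varepsilon=(1-\varepsilon^2)F+\varepsilon^2H,\qquad G_\varepsilon=(1-\varepsilon)G^N+\varepsilon H,\qquad D=F_\varepsilon-G_\varepsilon,\qquad p=\nabla F_\varepsilon.$$
With $j$ and $\sigma$ from Lemma 1, put
$$r(J)=j(J)\Delta F_\varepsilon(J)-w(J)\Delta G_\varepsilon(J).$$

If $1\le x\le N$ and $\sigma(x)>0$, then $p(x)=\varepsilon^2/N$ and $\nabla D(x)\le-(\varepsilon-\varepsilon^2)/N$. Since $\sigma\le1$, we can therefore write
$$\sigma(x)=-\kappa(x)\nabla D(x),\qquad 0\le\kappa(x)p(x)\le2\varepsilon=\frac1{8N\Lambda},\qquad 1\le x\le N,\tag{6.1}$$
where $\kappa(x)=0$ if $\sigma(x)=0$.

Let $\mathcal J_N$ be the set of cells meeting $\{1,\dots,N\}$. These have $\Delta F_\varepsilon(J)\ge\varepsilon^2/N$, and their total weight is at most $N$. On the functions vanishing outside $\{1,\dots,N-1\}$, which include $D$, define
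$$\mathcal B(f,g)=\sum_{J\in\mathcal J_N}w(J)\frac{\Delta f(J)\Delta g(J)}{\Delta F_\varepsilon(J)}+\sum_{x=1}^N\kappa(x)\nabla f(x)\nabla g(x).$$
This is an inner product, since $\mathcal B(f,f)=0$ forces $f(x)=f(x-e_0)$ for $1\le x<N$. So there is a function $\phi$ in this space with $\mathcal B(f,\phi)=f(t)$ for all $f$. Put $\theta=\Delta\phi/\Delta F_\varepsilon$ on $\mathcal J_N$, and $\theta=0$ on the other cells. Then $\Delta\phi=\theta\,\Delta F_\varepsilon$ on every cell.

By (2.1), $\sigma(x)=\sum_{J\ni x}\{w(J)-j(J)\}$. Multiply by $\nabla\phi(x)$ and sum over $x$. Using (6.1) and $(w-j)\Delta F_\varepsilon=w\Delta D-r$, we get
$$-\sum_{x=1}^N\kappa\,\nabla D\,\nabla\phi=\sum_{J\in\mathcal J_N}(w\Delta D-r)\,\theta .$$
Hence
$$\sum_Jr(J)\theta(J)=\mathcal B(D,\phi)=D(t).\tag{6.2}$$

Write $\theta_e^+(x)=\theta((x,x+e])$, $\theta_e^-(x)=\theta((x-e,x])$ and $\eta=\kappa\nabla\phi$. Taking $f=1_{\{x\}}$ in the definition of $\phi$ gives
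$$\tau(x):=\sum_ew_e\{\theta^+_e(x)-\theta^-_e(x)\}=\eta(x)-\eta(x+1)-1_{\{x=t\}},\qquad1\le x<N.\tag{6.3}$$

*Step 2: the size of $\theta$.* Suppose $\theta(J)\ne0$. Take $u$ strictly between the values of $\phi$ at the endpoints of $J$, and let $f=1_{\{\phi>u\}}-1_{\{0>u\}}$. All terms of $\mathcal B(f,\phi)$ are nonnegative, and the term belonging to $J$ is $w(J)|\theta(J)|$. So $w(J)|\theta(J)|\le f(t)\le1$, and $|\theta|\le\Lambda$ on the short cells.

For $J\in\mathcal J_N$ with pieces $K_i$ we have
$$\theta(J)=\sum_i\frac{\Delta F_\varepsilon(K_i)}{\Delta F_\varepsilon(J)}\,\theta(K_i),\tag{6.4}$$
so $|\theta|\le\Lambda$ on all cells. Summing $\Delta\phi$ over the cells $(t+ke_0,t+(k+1)e_0]$, $k\ge0$, we also obtain
$$Q_{F_\varepsilon}\theta^2\le\mathcal B(\phi,\phi)=\phi(t)\le\Lambda\{1-F_\varepsilon(t)\}.\tag{6.5}$$

*Step 3: the interaction functional.* A *chain* $\alpha=(e,a)$, with $e\in\mathcal E$ and $0\le a<e$, consists of the cells of length $e$ with endpoints congruent to $a$ modulo $e$. Give it weight $w_\alpha=w_e$, so that $\sum_\alpha w_\alpha=1$. We say that $\alpha$ *passes through* $x$ if $x\equiv a\bmod e$. The chains through a given point have total weight $\bar w$.

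Let $\theta_\alpha(x)$ be the value of $\theta$ on the cell of $\alpha$ containing $x$, and put
$$\phi_\alpha(x)=\sum_{y=1}^x\theta_\alpha(y)p(y),\qquad0\le x\le N.$$
By telescoping, $\phi_\alpha(0)=\phi_\alpha(N)=0$, and $\phi_\alpha(x)=\phi(x)$ if $\alpha$ passes through $x$. With $\operatorname{sgn}0=0$, define
$$\Gamma(x)=\sum_{\alpha,\beta}w_\alpha w_\beta|\phi_\alpha(x)-\phi_\beta(x)|,\qquad \rho(x)=\sum_\beta w_\beta\operatorname{sgn}\{\phi(x)-\phi_\beta(x)\}.$$
Let $\gamma(x)=\nabla\Gamma(x)/p(x)$ for $1\le x\le N$. Both $\Gamma$ and $\rho$ vanish at $0$ and $N$. Since $\Gamma\ge0$, it follows that $\gamma(1)\ge0\ge\gamma(N)$.

Fix $1\le x<N$. We apply the inequality
$$|z'|-|z|\ge(z'-z)\operatorname{sgn}z+1_{\{z=0\}}|z'-z|$$
with $z=(\phi_\alpha-\phi_\beta)(x)$ and $z'=(\phi_\alpha-\phi_\beta)(x\pm1)$. Divide by $p(x+1)$ and $p(x)$ respectively, add the two inequalities, and sum with weights $w_\alpha w_\beta$. Of the terms with $z=0$, keep those in which both chains pass through $x$. Using the antisymmetry of $z$ in $(\alpha,\beta)$, we find
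$$\gamma(x+1)-\gamma(x)\ge\Omega(x)+2\sum_\alpha w_\alpha\{\theta_\alpha(x+1)-\theta_\alpha(x)\}\sum_\beta w_\beta\operatorname{sgn}\{\phi_\alpha(x)-\phi_\beta(x)\},$$
where
$$\Omega(x)=\sum_{e,e'}w_ew_{e'}\bigl\{|\theta_e^+(x)-\theta^+_{e'}(x)|+|\theta_e^-(x)-\theta^-_{e'}(x)|\bigr\}.$$

The difference $\theta_\alpha(x+1)-\theta_\alpha(x)$ vanishes unless $\alpha$ passes through $x$, and in that case the inner sum equals $\rho(x)$. The lower bound is therefore $\Omega(x)+2\tau(x)\rho(x)$. Now sum over $x$, insert (6.3) and sum by parts. This gives
$$\sum_{x=1}^{N-1}\Omega(x)+2\sum_{x=1}^N\eta(x)\nabla\rho(x)\le\gamma(N)-\gamma(1)+2\rho(t)\le2.\tag{6.6}$$

Call $x$ *steep* if $|\nabla\phi(x)|>\Lambda p(x)$. Suppose $x$ is steep and $\nabla\phi(x)>0$. By Step 2, every $\phi-\phi_\beta$ increases strictly from $x-1$ to $x$. Its sign therefore does not decrease, and the sign increases by one if $\beta$ passes through $x$. So $\nabla\rho(x)\ge\bar w$. The case $\nabla\phi(x)<0$ is symmetric, and hence
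$$\eta(x)\nabla\rho(x)\ge\bar w|\eta(x)|\qquad\text{at steep points.}$$
By (6.1), the sum of $|\eta(x)|$ over the other points is at most $1/8$. Since $|\nabla\rho|\le2$ and $\bar w\le1$, (6.6) yields
$$\sum_{x=1}^{N-1}\Omega(x)+2\bar w\sum_{x=1}^N|\eta(x)|\le2+\tfrac48+\tfrac28<3.\tag{6.7}$$

*Step 4: the variation of $\theta$.* Compare $\theta^\pm_e(x)$, for $e\in\mathcal E_0$, with the averages $\bar w^{-1}\sum_{e'}w_{e'}\theta^\pm_{e'}(x)$. The two averages differ by $\tau(x)/\bar w$, and $1/(w_e\bar w)\le\Lambda^2$. Hence
$$V_\theta(x)\le\Lambda^2\Omega(x)+|\tau(x)|/\bar w,\qquad 1\le x<N.$$
By (6.3) and (6.7),
$$\sum_{x<N}V_\theta(x)\le\Lambda^2\Bigl\{\sum_{x<N}\Omega(x)+2\bar w\sum_{x\le N}|\eta(x)|\Bigr\}+\Lambda\le4\Lambda^2.$$
For $x\ge N$ we have $\theta_e^+(x)=0$, so $V_\theta(x)\le\Lambda$. Moreover, $V_\theta(x)=0$ for $x\ge N+\max\mathcal E_0$. The points $x\ge N$ thus contribute at most $\Lambda^2$, which proves (a).

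*Step 5: removing the perturbation.* Let $N\to\infty$. Then $D(t)\to F(t)-G(t)$, and $r\to Q-Q_G$ in $\ell_1$ by (2.1). Choose a subsequence along which $\theta(J)$ and the weights in (6.4) converge for every cell $J$. For the limit function, (3.2) follows from (6.2) by dominated convergence, and (b) follows from (6.4). The bounds (a) and (6.5) pass to the limit by Fatou's lemma. ∎

From here on we write $G=\bar F_0$, $D_n=\hat F_n-G$ and $r_n=\mathbb Q_n-Q_0$. Almost surely $r_n$ is concentrated on $\mathcal J_0$. Let $\theta_{n,t}$ be the function given by Lemma 2 for $Q=\mathbb Q_n$ and $F=\hat F_n$. We next bound $r_n\theta_{n,t}$ in terms of empirical processes that do not involve the MLE.

Let $J_i'$ be the piece of $J_i$ containing the unobserved $X_i$, and let $S_i'\le S_i$ be its right endpoint. For each of the finitely many chains $\alpha$ of short cells, put
$$f_{\alpha,y}(J)=P(J_1'\in\alpha,\ S_1'>y\mid J_1=J),\qquad L_n(y)=\sum_\alpha\sup_{y'\ge y}|r_nf_{\alpha,y'}|.$$
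For $\delta\ge0$ and $J\in\mathcal J_0$, put
$$h_\delta(J)=\min\{1,\delta/\Delta G(J)\},\qquad T_n(\delta)=\sup_{x\in\mathbb N}\sum_{J\in\mathcal J_0,\,J\ni x}|r_n(J)|\,h_\delta(J).$$
The function $T_n(\delta)$ is nondecreasing and $T_n(\delta)/\delta$ is nonincreasing. Finally, let $\mathcal K_y$ be the finite set of short cells in $\mathcal J_0$ with right endpoint at most $y$.

**Lemma 3.** *(i) For all $t\in\mathbb N$ and integers $y\ge0$,*
$$|D_n(t)|\le2L_n(0)\sum_{K\in\mathcal K_y}|\theta_{n,t}(K)|+6\Lambda^2L_n(y)+10\Lambda^2T_n(\|D_n\|).\tag{6.8}$$

*(ii) For $M\in\mathbb N$ we have $T_n(\delta)\le2\delta P(E>M)+W_n(\delta,M)$, where*
$$W_n(\delta,M)=M^2\sup_{|J|\le M}|r_n(J)|h_\delta(J)+\sup_{x\in\mathbb N}\Bigl|\sum_{J\ni x,\ |J|>M}r_n(J)h_\delta(J)\Bigr|$$
*and $J$ runs through $\mathcal J_0$.*

*(iii) With $C_0=4\sum_{e\in\mathcal E_0}e$,*
$$\mathbb EL_n(y)\le C_0\sqrt{P(S>y)/n},\qquad \mathbb EW_n(\delta,M)\le8(M^3+1)\sqrt{Q_0h_\delta^2/n}.$$

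**Proof.** (i) Write $\theta=\theta_{n,t}$. Let $J=(a,b]\in\mathcal J_0$ have pieces $K_1,\dots,K_l$ with right endpoints $y_1<\dots<y_l$. Since $P(X_1=x,J_1=J)=p_0(x)w(J)1_J(x)$, the conditional probability that $J_1'=K_i$ is $\lambda_i^0=\Delta G(K_i)/\Delta G(J)$. Put $\theta^0(J)=\sum_i\lambda_i^0\theta(K_i)$.

Let $\mu_i$ be the partial sums of the weights in Lemma 2(b), and $\mu_i^0$ those of the $\lambda_i^0$. Then
$$(\mu_i-\mu_i^0)\Delta G(J)=D_n(y_i)-(1-\mu_i)D_n(a)-\mu_iD_n(b),$$
so $|\mu_i-\mu_i^0|\le2h_{\|D_n\|}(J)$. Summation by parts gives
$$|\theta(J)-\theta^0(J)|\le2h_{\|D_n\|}(J)\sum_{x\in J\cap\mathbb N}V_\theta(x).$$
By Lemma 2(a), it follows that $|r_n(\theta-\theta^0)|\le10\Lambda^2T_n(\|D_n\|)$.

Next, $r_n\theta^0=\sum_K\theta(K)r_n'(K)$, where the sum is over the short cells and
$$r_n'(K)=r_nf_{\alpha,s-1}-r_nf_{\alpha,s}$$
for the cell $K\in\alpha$ with right endpoint $s$. We have $|r_n'(K)|\le2L_n(0)$, and $r_n'(K)=0$ if $K\notin\mathcal J_0$. This bounds the terms with $s\le y$ by the first term of (6.8). Summation by parts along each chain bounds the sum of the other terms by $(\Lambda+5\Lambda^2)L_n(y)$. Since $D_n(t)=r_n\theta$, (6.8) follows.

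(ii) At most $M^2$ cells of length at most $M$ contain $x$. For the longer cells, use $|r_n(J)|\le r_n(J)+2Q_0(J)$ and $Q_0(J)h_\delta(J)\le\delta w(J)$, together with $\sum_{J\ni x,\,|J|>M}w(J)=P(E>M)$.

(iii) For independent copies $(Y_i,\zeta_i)$ of a pair of real random variables, symmetrization and Doob's $L_2$ inequality give
$$\mathbb E\sup_y\Bigl|n^{-1}\sum_{i=1}^n\zeta_i1_{\{Y_i>y\}}-\mathbb E\zeta_11_{\{Y_1>y\}}\Bigr|\le4\sqrt{\mathbb E\zeta_1^2/n}.\tag{6.9}$$
For $y'\ge y$, the variable $r_nf_{\alpha,y'}$ is the conditional expectation, given $J_1,\dots,J_n$, of such a process at $y'$, with $Y_i=S_i'$ and $\zeta_i=1_{\{J_i'\in\alpha,\,S_i'>y\}}$. Jensen's inequality now gives the first bound.

The first supremum in $W_n$ is at most twice the sum of $M$ suprema of the type (6.9), with $Y_i=S_i$ and $\zeta_i=h_\delta(J_i)1_{\{E_i=e\}}$. The second is at most the sum of two of them, with $\zeta_i=h_\delta(J_i)1_{\{E_i>M\}}$ and $Y_i=S_i$ or $Y_i=S_i-E_i$. ∎

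**Proof of Theorem 2.** Fix $M$ with $20\Lambda^2P(E>M)\le1/2$. By (6.8) with $y=0$,
$$\|D_n\|\le6\Lambda^2L_n(0)+10\Lambda^2T_n(\|D_n\|).$$
Suppose $\|D_n\|>\delta>0$. Multiply by $\delta/\|D_n\|$ and use the monotonicity of $T_n(\delta)/\delta$ and Lemma 3(ii). This gives
$$\delta/2\le R_n:=6\Lambda^2L_n(0)+10\Lambda^2W_n(\delta,M).\tag{6.10}$$
There is a constant $C$, depending only on $F_E$, such that $\mathbb ER_n\le C/\sqrt n$ and such that changing one observation changes $R_n$ by at most $C/n$. The bounded differences inequality [11] states that then $P(R_n\ge\mathbb ER_n+v)\le\exp(-2nv^2/C^2)$ for $v>0$. With $\delta=u/\sqrt n$ we get
$$P(\sqrt n\|D_n\|>u)\le\exp\{-u^2/(8C^2)\},\qquad u\ge4C.$$
The theorem follows with $c=(\log2)/(16C^2)$, since its bound is at least one for $u\le4C$. ∎

For $z\in c_0$ and finitely supported $f$, write
$$\langle z,f\rangle=\sum_x\nabla f(x)\,\mathcal Iz(x)=\sum_{J\in\mathcal J_0}w(J)\frac{\Delta z(J)\Delta f(J)}{\Delta G(J)},\qquad\xi[f]=\sum_x\nabla f(x)\xi(x).$$

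**Lemma 4 (Maximum principle).** *Let $v\in c_0$ satisfy $\nabla v=0$ on $\mathcal V$.*

*(i) If $\sup v>0$ and $A$ is the finite set on which it is attained, then $\langle v,1_A\rangle>0$.*

*(ii) If $\nabla v(x)\,\mathcal Iv(x)\le0$ for all $x\in\mathbb N$, then $v=0$.*

**Proof.** We have $\Delta v\,\Delta1_A\ge0$ on every cell. The inequality is strict on $J=(a,a+e_0]$, where $a=\max A$. This cell belongs to $\mathcal J_0$, because $\Delta v=0$ outside $\mathcal J_0$. This proves (i).

For (ii), suppose $v\neq0$. Replacing $v$ by $-v$ if necessary, we may assume $\sup v>0$. Wherever $\nabla1_A(x)\ne0$, the increment $\nabla v(x)$ has the same strict sign. So the hypothesis gives $\langle v,1_A\rangle\le0$, contradicting (i). ∎

**Proof of Theorem 1.** Let $Z_n=\sqrt nD_n$ and $\xi_n(x)=\sqrt n\,r_nb_x$.

*Tightness.* By Theorem 2, $\|Z_n\|=O_p(1)$. By dominated convergence, $Q_0h_\delta^2\to0$ as $\delta\downarrow0$. Hence Lemma 3 gives
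$$\limsup_n\sqrt n\,\mathbb ET_n(n^{-1/2})\le2P(E>M)$$
for every $M$, and therefore
$$T_n(\|D_n\|)\le\max(1,\|Z_n\|)\,T_n(n^{-1/2})=o_p(n^{-1/2}).$$
For $K\in\mathcal K_y$, Lemma 2(c) gives, with probability tending to one,
$$\sup_{t\ge t_0}\theta_{n,t}(K)^2\le\frac{\Lambda\{1-\hat F_n(t_0)\}}{w(K)\Delta\hat F_n(K)}\xrightarrow{p}\frac{\Lambda\{1-G(t_0)\}}{Q_0(K)}.$$
In (6.8), first choose $y$ large, using Lemma 3(iii), and then choose $t_0$ large. It follows that
$$\lim_{t_0\to\infty}\limsup_nP\Bigl(\sup_{t\ge t_0}|Z_n(t)|>u\Bigr)=0,\qquad u>0.\tag{6.11}$$
So $(Z_n)$ is tight in $c_0$.

*Proof of (i).* Let $\sigma_n$ be the function (3.1) for $\mathbb Q_n$ and $\hat F_n$. Put $\pi(x)=Q_0b_x$, which is the total weight of the cells of $\mathcal J_0$ containing $x$. Then $\pi=1$ on $\mathcal S\cup\mathcal H$ and $\pi<1$ on $\mathcal V$. For fixed $x$,
$$\begin{aligned}\sqrt n\{\sigma_n(x)-1+\pi(x)\}&=-\xi_n(x)+\mathbb Q_n\bigl(b_x\,\Delta Z_n/\Delta\hat F_n\bigr)\\&=-\xi_n(x)+\mathcal IZ_n(x)+o_p(1).\end{aligned}\tag{6.12}$$
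The first equality is algebraic. The second holds because $\Delta G$ is bounded away from zero on the cells of $\mathcal J_0$ containing $x$, while $\|Z_n\|=O_p(1)$ and $\sum_J|r_n(J)|\to0$ in probability.

We now use Lemma 1.

* If $x\in\mathcal S$, then $\nabla\hat F_n(x)>0$, and hence $\sigma_n(x)=0$, with probability tending to one.
* If $x\in\mathcal V$, then $\sigma_n(x)\to1-\pi(x)>0$ in probability. So $\nabla Z_n(x)=0$ with probability tending to one.
* If $x\in\mathcal H$, then $\min\{\nabla Z_n(x),\sqrt n\sigma_n(x)\}=0$.

The pairs $(Z_n,\xi_n)$ are tight in $c_0\times\mathbb R^{\mathbb N}$, and $\xi_n$ converges in distribution to $\xi$. The equations (2.2) are continuous on this space. By (6.12), every weak limit point $(Z,\xi)$ therefore satisfies them almost surely.

If $z$ and $z'$ solve (2.2) for the same $\xi$, then $v=z-z'$ satisfies the hypotheses of Lemma 4(ii). Indeed, $\mathcal Iv=0$ on $\mathcal S$ and $\nabla v=0$ on $\mathcal V$, while on $\mathcal H$
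$$\nabla v\,\mathcal Iv=-\nabla z\,(\mathcal Iz'-\xi)-\nabla z'\,(\mathcal Iz-\xi)\le0.$$
So the solution is unique. The pairs $(z,\xi)$ solving (2.2) form a closed set, on which the projection to $\xi$ is injective. By the Lusin–Souslin theorem [9, Theorem 15.1], the solution is a Borel function of $\xi$. All weak limit points thus have the same law, which proves (i).

*A finite dimensional approximation.* Let $x_1<x_2<\cdots$ be the points of $\mathcal S$, and let $\mathcal D_k$ be the space of functions in $\mathcal D$ vanishing on $[x_k,\infty)$. On this finite dimensional space, $\langle\varphi,f\rangle=Q_0(\dot\ell_\varphi\dot\ell_f)$ is an inner product, by (2.3). Define $z_k,\varphi_{k,t}\in\mathcal D_k$ by
$$\langle z_k,f\rangle=\xi[f],\qquad\langle\varphi_{k,t},f\rangle=f(t),\qquad f\in\mathcal D_k.$$
Then $z_k(t)=\xi[\varphi_{k,t}]$. We claim that, if $z\in c_0$ satisfies $\mathcal Iz=\xi$ on $\mathcal S$ and $\nabla z=0$ outside $\mathcal S$, then
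$$\|z-z_k\|\le\sup_{y\ge x_k}|z(y)|.\tag{6.13}$$

Suppose not. Then one of the functions $v=\pm(z-z_k)$ has a positive maximum that is attained only on a set $A\subset[1,x_k)$. Since $\nabla v=0$ outside $\mathcal S$, we have $1_A\in\mathcal D_k$. This gives $\langle v,1_A\rangle=0$, contradicting Lemma 4(i).

The right side of (6.13) tends to zero as $k\to\infty$. If $\mathcal S$ is finite, it vanishes at $k=|\mathcal S|$, and limits in $k$ below mean evaluation at this value.

*Proof of (ii).* If $\mathcal H$ is empty, (6.13) applies to $Z$. By the joint convergence of $(Z_n,\xi_n)$,
$$Z_n(t)-\sqrt n\,r_n\dot\ell_{\varphi_{k,t}}\xrightarrow{d}Z(t)-z_k(t),$$
and the right side tends to zero almost surely as $k$ increases. By (2.3), $\dot\ell_{\varphi_{k,t}}$ is the projection of $\psi_t$ on the scores of $\mathcal D_k$. It therefore converges to $\tilde\psi_t$ in $L_2(Q_0)$. All scores have mean zero, so (2.4) follows from Chebyshev's inequality. The central limit theorem identifies the law of $Z$, and (2.3) gives the variance bound.

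*Proof of (iii).* Suppose that $Z$ is Gaussian and that $x_0\in\mathcal H$. By Theorem 2, $\mathbb E\|Z\|^2<\infty$. Put $Y=Z-\mathbb EZ$. For $x\in\mathcal H$, the variable $\nabla Z(x)$ is normal and nonnegative, hence constant. So $\nabla Y=0$ outside $\mathcal S$ and $\mathcal IY=\xi$ on $\mathcal S$.

By (6.13), $Y=\lim z_k$. For $x\in\mathcal H$, the variable $\mathcal IY(x)-\xi(x)$ is thus a limit of linear combinations of the $\xi(y)$, and so it is centered normal. By (2.2) it is bounded below by a constant, so it is zero. Hence $\mathcal IY=\xi$ on $\mathcal S\cup\mathcal H$.

Let $f$ be the finitely supported function with $\nabla f=1_{\{x_0\}}-1_{\{x_1\}}$, and put $g=\mathbb E(Y\,\xi[f])\in c_0$. Then $\nabla g=0$ outside $\mathcal S$. Since $\pi(x_0)=\pi(x_1)=1$, we get
$$\mathcal Ig(x)=\operatorname{cov}_{Q_0}(b_x,b_{x_0}-b_{x_1})=Q_0\{b_x(b_{x_0}-b_{x_1})\}=\mathcal If(x),\qquad x\in\mathcal S\cup\mathcal H.$$
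Lemma 4(ii), applied to $g-f$, gives $g=f$. This is impossible, because $\nabla g(x_0)=0$ and $\nabla f(x_0)=1$. ∎

**Proof of Theorem 3.** If $X$ has point masses $p$, then $S_R$ has point masses
$$q(y)=\{p(y)+2p(y-1)+p(y-2)\}/4.$$
Take an even integer $L\in[8n^{1/4},10n^{1/4}]$. Let $p$ be uniform on $\{1,\dots,L\}$, and put
$$\tilde p(x)=p(x)+(-1)^xa(x)/L,\qquad a(x)=\sin^2(\pi x/L)\,1_{[0,L]}(x).$$
Since $\sum_{x=1}^L(-1)^xa(x)=0$ and $0\le a\le1$, $\tilde p$ is a probability mass function.

The derivative of $a$ is Lipschitz with constant $2\pi^2/L^2$, so this number also bounds the second differences of $a$. Hence $|\tilde q-q|\le\pi^2/(2L^3)$. Both $q$ and $\tilde q$ are concentrated on $\{1,\dots,L+2\}$, where $q\ge1/(4L)$. Therefore
$$n\sum_{y=1}^{L+2}\frac{\{\tilde q(y)-q(y)\}^2}{q(y)}\le\frac{2\pi^4n}{L^4}<\frac1{20}.$$
The left side bounds the Kullback–Leibler divergence between the laws of the two samples. By Pinsker's inequality, their total variation distance is less than $1/2$.

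Since $|\tilde p(L/2)-p(L/2)|=1/L$, the two distribution functions are at least $1/(2L)$ apart. Under one of them, any estimator thus has error at least $1/(4L)\ge n^{-1/4}/40$ with probability at least $1/4$. ∎

**Proof of Theorem 4.** Let $\mathbb Q_n^*$ be the empirical distribution of the bootstrap sample. We repeat the proof of Theorem 1 with $r_n^*=\mathbb Q_n^*-Q_0$, under the joint law of the sample and the resampling.

Lemmas 1, 2, 3(i) and 3(ii) hold pathwise. Resample the unobserved $X_i$ together with the cells. Applying (6.9) first conditionally on the sample, and then to the sample itself, shows that it holds for the bootstrap average with constant $8$. So Lemma 3(iii) holds with doubled constants. Markov's inequality and (6.10) now give $\sqrt n\|\hat F_n^*-G\|=O_p(1)$.

Furthermore, $\sum_J|r_n^*(J)|\to0$ in probability. For $f\in L_2(Q_0)$, the variable $\sqrt n\,r_n^*f$ has second moment at most $2Q_0f^2$. Finitely many such variables are jointly asymptotically normal, by the bootstrap central limit theorem for means [13, Theorem 23.4]. These are the only properties of $r_n$ used in proving (6.11) and (2.4).

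So (6.11) holds for $\sqrt n(\hat F_n^*-G)$, and $\sqrt n\{\hat F_n^*(t)-G(t)\}=\sqrt n\,r_n^*\tilde\psi_t+o_p(1)$. Subtracting (2.4), we obtain
$$\sqrt n\{\hat F_n^*(t)-\hat F_n(t)\}=\sqrt n(\mathbb Q_n^*-\mathbb Q_n)\tilde\psi_t+o_p(1),$$
and (6.11) also holds for $\sqrt n(\hat F_n^*-\hat F_n)$. By Markov's inequality, both statements hold conditionally on the data, in probability. The bootstrap central limit theorem then gives the first assertion.

If $\mathcal S$ has at least two points, then $\mathcal D\ne\{0\}$, and some $Z(t)$ is nondegenerate by (2.3). So $P(\|Z\|=0)=0$. The supremum defining $\|Z\|$ is attained, so for $u>0$
$$P(\|Z\|=u)\le\sum_tP(|Z(t)|=u)=0.$$
Thus $\|Z\|$ has a continuous distribution function, and the coverage statement follows as in [13, Lemma 23.3]. ∎
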